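# Binary Trees Determine the Worst-User Error Floor of Time-Varying Multiuser Optimization, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how accurately every user of a network can track a time-varying constrained convex program. The program is smooth and locally coupled, local decisions and multipliers are bounded, and each user's Lagrangian gradient drifts by at most $\delta$ per step. Strong convexity is not assumed, affine equality constraints are allowed, and local dimensions are unrestricted. Let $H_G(\ell)$ be the largest number of levels of a complete binary tree contained in the network $G$ when each tree edge may be a path of length at most $\ell$. Let $\ell_*$ be the least $\ell$ with $\delta\ell^2H_G(\ell)\ge1$. We prove that the smallest worst-user KKT residual achievable by deterministic methods with one gradient evaluation per step is $1/\ell_*$, up to factors logarithmic in $1/\delta$ and in the maximum degree. These factors do not depend on the number of users $N$. The upper bound is attained by double smoothing with a dead zone, using one communication round per step. Over all networks with $N$ users, the worst floor is $\min\{1,\sqrt{\delta\log 2N}\}$ up to absolute constants.

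## I. INTRODUCTION

Consider $N$ users, placed at the vertices of a graph $G$, who must follow a solution of the convex program

$$
\begin{aligned}
\underset{x}{\text{minimize}}\quad & f^k(x):=\textstyle\sum_{i}f_i^k(x_i)+c^k(x)\\
\text{subject to}\quad & d_i^k(x)\le 0,\quad x_i\in X_i,\quad i=1,\dots,N,
\end{aligned}\tag{1}
$$

as it changes with the discrete time $k$. The vector $d_i^k$ collects the constraints managed by user $i$. Designated affine rows may be imposed as equalities.

Simonetto and Leus [1] asked how well this can be done without strong convexity and with one communication round per step. They applied the double smoothing of [2] and proved convergence to the regularized optimizer up to an error floor. That floor depends on the motion of the regularized optimizer, which is assumed to be small. It is measured in a Euclidean norm over the whole network, so it says little about any one user when $N$ is large. It also comes with no lower bound.

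Regularized primal-dual tracking has since become a standard tool [3], [4]. Later work gives averaged residual bounds without strong convexity [5], lower bounds under strong convexity and gradient bounds through regularization [6], and tracking bounds for variational inequalities [7]. Recently, [8] obtained an accelerated bound on the cost gap for merely convex composite problems. All of these control an aggregate error. Per-user estimates follow from exponential decay of sensitivity [9], [10], but they need strong convexity or second-order regularity, and the decay has to compete with the growth of the network. For static linear programs, the effect of locality is studied in [11], [12]. We know of no earlier characterization of the best worst-user floor on a given network.

In this paper, we give such a characterization. Under the assumptions of Section II, the minimax worst-user floor $\mathcal E(G,\delta)$ of deterministic first-order methods satisfies

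$$
\frac{c}{\ell_*\log(2\ell_*)}\ \le\ \mathcal E(G,\delta)\ \le\ \frac{C\log(\Delta/\delta)}{\ell_*}\tag{2}
$$

on every graph of degree at most $\Delta$. Here $\ell_*$ is the tree scale defined in the abstract, and $c,C$ denote positive absolute constants throughout. The upper bound is achieved by a distributed algorithm, while the lower bound also applies to centralized methods.

It follows that a bounded-degree family of networks has a size-independent floor $O(\delta^\gamma)$, for some $\gamma>0$, exactly when its binary trees have depth polynomial in $\ell$. Every exponent in $(0,1/2]$ occurs. Some of these families have exponential growth, and on them an arbitrarily small drift can move the regularized optimizer by a constant at one user.

Several ingredients are borrowed. The algorithm uses the extragradient step [13], and dead zones are classical in adaptive control [14]. We monitor a residual containing a normal vector, as in [15]. The lower bound hides coordinates as in [16], [17]. The link between expansion and trees goes back to [18]; see also [19] for binary trees in groups and [20] for traces of branching random walks. We prove the finite, quantitative version that we need.

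## II. ASSUMPTIONS AND MINIMAX PROBLEM FORMULATION

Let $G=(V,E)$ be a finite graph of maximum degree at most $\Delta$, where $\Delta\ge2$. For $U\subseteq V$, let $U^{(j)}$ be the set of vertices within distance $j$ of $U$.

User $i$ holds $z_i=(x_i,\lambda_i)\in Z_i:=X_i\times\Lambda_i$. The set $\Lambda_i$ contains its admissible multipliers, which are nonnegative on inequality rows. Put $Z=\prod_iZ_i$ and

$$
\mathcal L^k(z)=f^k(x)+\sum_i\langle\lambda_i,d_i^k(x)\rangle,\qquad
F^k_i=(\nabla_{x_i}\mathcal L^k,\,-\nabla_{\lambda_i}\mathcal L^k).
$$

We write $\|\cdot\|$ for the Euclidean norm and $\|z\|_\infty=\max_i\|z_i\|$. The projection onto $Z$ is $\mathrm P$, and it acts user by user. The normal cone of $Z$ is $N_Z$.

*Assumption 1:* The costs and constraints are convex and continuously differentiable. Each $Z_i$ is a nonempty compact convex subset of a Euclidean unit ball of arbitrary finite dimension.

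*Assumption 2:* Each $F^k$ is 1-Lipschitz on $Z$, both for $\|\cdot\|$ and for $\|\cdot\|_\infty$.

*Assumption 3:* The block $F_i^k(z)$ depends only on the variables of user $i$ and of its neighbors.

*Assumption 4:* For a given $\delta\in(0,1/2]$, we have $\|F^{k+1}(z)-F^k(z)\|_\infty\le\delta$ for all $z\in Z$ and $k\ge0$.

The unit constants are normalizations. In particular, under Assumption 3 a Euclidean Lipschitz constant $L$ gives the constant $L\sqrt{\Delta+1}$ for $\|\cdot\|_\infty$. Assumption 1 makes $F^k$ monotone. Nothing is assumed about the motion of optimizers.

We measure the error by the worst-user residual of the unregularized problem,

$$
R^k(z)=\|z-\mathrm P[z-F^k(z)]\|_\infty\le2 .
$$

*Remark 1:* As in [1], [2], multipliers are confined to a bounded set. Suppose $\Lambda_i$ is the multiplier cone cut off at radius $\varrho$. Whenever $\|\lambda_i\|+R^k(z)<\varrho$ for all $i$, the cut-off is inactive in the projection. Then $R^k$ is the ordinary KKT residual of (1), and it bounds the violation of every constraint. In general, $R^k$ is the residual of the problem in which violations are charged at price $\varrho$. Remark 2 shows that the lower bound does not rely on active cut-offs.

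A *first-order method* is a deterministic rule that knows $G$, $\delta$ and $Z$. At time $k$ it evaluates $F^k$ at one point of $Z$ and outputs $\hat z^k\in Z$. It may use all previous answers and may be centralized. The minimax floor is

$$
\mathcal E(G,\delta)=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \limsup_{k\to\infty}R^k(\hat z^k),
$$

where the problems range over those satisfying Assumptions 1–4.

For an integer $\ell\ge1$, an *$\ell$-tree with $H$ levels* is obtained from the complete binary tree on $2^H-1$ nodes by replacing its edges with internally disjoint paths of length at most $\ell$. Let $H_G(\ell)\ge1$ be the largest $H$ for which $G$ has such a subgraph, and set

$$
\ell_*=\min\{\ell\ge1:\ \delta\ell^2H_G(\ell)\ge1\}\le\lceil\delta^{-1/2}\rceil.\tag{3}
$$

## III. DEAD-ZONE DOUBLE SMOOTHING AND DISTRIBUTED ALGORITHM

Fix $\epsilon\in[\delta,1]$. Adding $\frac\epsilon2\|x\|^2-\frac\epsilon2\|\lambda\|^2$ to the Lagrangian gives the map

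$$
\Phi^k(z)=F^k(z)+\epsilon z.
$$

It is $\epsilon$-strongly monotone and 2-Lipschitz in both norms.

Smoothing dissipates the total squared residual, but many tiny residuals can still merge into a large one at a single user. We therefore let each user move tiny residuals into an offset $b_i$, which is released only at the end of an epoch. The dead zone is

$$
\mathrm D(s)=\begin{cases}0,&\|s\|\le5\delta,\\ (1-4\delta/\|s\|)\,s,&\|s\|>5\delta.\end{cases}
$$

Let $\alpha=1/4$ and $T=\lceil\epsilon/\delta\rceil$.

---

**Algorithm 1** Double smoothing with a dead zone

Choose $z\in Z$ and set $b=0$, $r=\Phi^0(z)$, $\hat z=z$. For $k=0,2,4,\dots$:

1. At time $k+1$, exchange $w=\mathrm P[z-\alpha r]$ with the neighbors and compute
$$z^+=\mathrm P[z-\alpha(\Phi^{k+1}(w)-b)].$$
2. At time $k+2$, exchange $z^+$ and compute
$$s=(z-z^+)/\alpha-\Phi^{k+1}(w)+\Phi^{k+2}(z^+).$$
3. Set $r_i^+=\mathrm D(s_i)$ and $b^+=b+s-r^+$. Replace $(z,r,b)$ by $(z^+,r^+,b^+)$.
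4. After every $T$ iterations (an *epoch*), set $\hat z\leftarrow z$, $r\leftarrow r+b$, $b\leftarrow0$.

At every time, output the current $\hat z$.

---

Each time step uses one communication round and one evaluation of the current gradient. A user stores a fixed number of local vectors and an iteration counter. The graph enters only through the choice of $\epsilon$.

The optimality condition for the projection defining $z^+$ shows that, at all even times,

$$
r+b-\Phi^k(z)\in N_Z(z).\tag{4}
$$

If $v\in F^k(z)+N_Z(z)$, then $z=\mathrm P[z-F^k(z)+v]$, and hence $R^k(z)\le\|v\|_\infty$. Within an epoch, $\|b\|_\infty\le5\delta T$. Holding the output for $2T$ steps adds at most $2\delta T$ to its residual. Since $\delta T\le2\epsilon$, we obtain

$$
R^k(\hat z^k)\le15\epsilon+\|r^{\rm end}\|_\infty\qquad(k\ge2T),\tag{5}
$$

where $r^{\rm end}$ is the value of $r$ just before the latest execution of step 4.

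## IV. PROPERTIES OF THE PROPOSED ALGORITHM

We show that $r^{\rm end}$ is exactly zero unless $G$ contains a deep binary tree. The first step is a dissipation inequality that holds on every set of users.

*Proposition 1:* Under Assumptions 1–4, in steps 1–3 of every iteration we have $\|r_i^+\|\in\{0\}\cup[\delta,13]$ for all $i$, and

$$
\sum_{i\in U}\|r_i^+\|^2\le\Big(1-\frac\epsilon4\Big)\sum_{j\in U^{(2)}}\|r_j\|^2\qquad\text{for all }U\subseteq V.\tag{6}
$$

*Proof:* The sets $Z_i$ have diameter at most 2, so $\|s_i\|\le8+4+\delta\le13$. The first claim follows from the definition of $\mathrm D$.

Put $\Psi=\Phi^k-b$, and consider the same iteration with the data frozen at time $k$:

$$
\bar z=\mathrm P[z-\alpha\Psi(w)],\qquad g=(z-\bar z)/\alpha,\qquad \bar s=g-\Psi(w)+\Psi(\bar z).
$$

Let $u$ and $\bar u$ be the arguments of the projections defining $z^+$ and $\bar z$. Then $\|u-\bar u\|_\infty\le\alpha\delta$, and

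$$
s=\frac{u-\mathrm Pu}{\alpha}+\Phi^{k+2}(\mathrm Pu)-b,\qquad
\bar s=\frac{\bar u-\mathrm P\bar u}{\alpha}+\Phi^{k}(\mathrm P\bar u)-b .
$$

Both $\mathrm P$ and $I-\mathrm P$ are nonexpansive on each block. Thus $\|s-\bar s\|_\infty\le\delta+2\delta+2\alpha\delta\le4\delta$. The dead zone absorbs this difference, so

$$
\|r_i^+\|\le\|\bar s_i\|\quad\text{for all } i.\tag{7}
$$

By (4), $r-\Psi(z)\in N_Z(z)$. Also $\bar s-\Psi(\bar z)\in N_Z(\bar z)$. Strong monotonicity gives $\langle r-\bar s,g\rangle\ge\alpha\epsilon\|g\|^2$. Since $\bar z=\mathrm P[z-\alpha g]$, we also have

$$
\|\bar s-g\|\le2\|\bar z-w\|\le\tfrac12\|g-r\|.
$$

Consequently,

$$
\begin{aligned}
\|r\|^2-\|\bar s\|^2&=2\langle r-\bar s,g\rangle+\|r-g\|^2-\|\bar s-g\|^2\\
&\ge\tfrac\epsilon2\|g\|^2+\tfrac34\|r-g\|^2\ \ge\ \tfrac\epsilon4\|r\|^2 .
\end{aligned}\tag{8}
$$

To localize (8), replace $Z_j$ by $\{z_j\}$ and $r_j$ by $0$ for every $j\notin U^{(2)}$. The normal cone of a singleton is the whole space, so the proof of (8) applies to this restricted problem. The restriction leaves $w$ unchanged on $U^{(2)}$. By Assumption 3, it leaves $\bar z$ unchanged on $U^{(1)}$ and $\bar s$ unchanged on $U$. The restricted version of (8), together with (7), gives (6). ∎

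A surviving residual must have been fed by a growing number of earlier ones, because each user can hold only a bounded amount. The next proposition extracts a tree from this history.

*Proposition 2:* Let $M=\Delta/\delta$ and $\tau=\lceil112\,\epsilon^{-1}\log M\rceil$. Under Assumptions 1–4, if some epoch ends with $r^{\rm end}\ne0$, then

$$
H_G(14\tau)\ge T/(3\tau).
$$

*Proof:* Put $h=\lfloor(T-1)/(3\tau)\rfloor$, so that $h+1\ge T/(3\tau)$. We construct a $14\tau$-tree with $h+1$ levels, and may assume $h\ge1$. Note that $M\ge4$ and $T\le M$.

*Step 1: a backward random walk.* Let $e_t(i)=\|r_i\|^2/\delta^2$ after step 3 of iteration $t$ of the epoch, for $1\le t\le T$. Put $A=169/\delta^2$ and $q=e^{-\epsilon/4}$. By Proposition 1, $e_t$ takes values in $\{0\}\cup[1,A]$.

Inequality (6) is the cut condition of a transportation problem. By the max-flow min-cut theorem, there are numbers $\psi_t(i,j)\ge0$, supported on pairs at distance at most 2, with

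$$
\sum_j\psi_t(i,j)=e_{t+1}(i),\qquad\sum_i\psi_t(i,j)\le q\,e_t(j).
$$

A walker at a vertex $i$ with $e_{t+1}(i)>0$ moves to $j$, at index $t$, with probability $\psi_t(i,j)/e_{t+1}(i)$. If its law is bounded by $a\,e_{t+1}$ before the step, it is bounded by $aq\,e_t$ afterwards. A point mass in the support of $e_t$ is bounded by $e_t$. Hence, from any admissible starting vertex and index,

$$
\Pr(\text{the walker is at }j\text{ after }n\text{ steps})\le Aq^n.\tag{9}
$$

*Step 2: branching.* Let $K=h+1$. Let $\mathcal T$ be the complete $K$-ary tree of depth $h$ with every edge replaced by a path of length $3\tau$. Its depth is at most $T-1$.

Define a random map $\pi:\mathcal T\to V$ as follows. Send the root to a vertex with $e_T>0$. Then run the backward walk down $\mathcal T$, with conditionally independent steps on different edges.

Call $a\in\mathcal T$ *bad* if some $a'$ at tree distance at least $\tau$ from $a$ satisfies $\operatorname{dist}_G(\pi(a),\pi(a'))\le2$.

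Suppose $a$ and $a'$ are at tree distance $n\ge\tau$. One of them is at least $n/2$ steps below their last common ancestor. Conditioning on the walk to the other one and using (9), we get

$$
\Pr\big(\operatorname{dist}_G(\pi(a),\pi(a'))\le2\big)\le(\Delta^2+1)Aq^{n/2}\le M^{7-14n/\tau}.
$$

Since $K+1\le T\le M$, the number of vertices at tree distance $n$ from $a$ is at most $2(K+1)^{1+n/(3\tau)}\le M^{3n/\tau}$. Each of the at most $2M$ possible values of $n$ therefore contributes at most $M^{-4}$. Thus $a$ is bad with probability at most $2M^{-3}$.

Call a leaf *spoiled* if its path to the root contains a bad vertex. This has probability at most $2M^{-2}\le1/8$. Fix a realization in which at most one eighth of the leaves are spoiled.

*Step 3: pruning.* For a node $v$ of the $K$-ary tree, let $p(v)$ be the fraction of spoiled leaves among the leaves descending from it. This is the average of $p$ over the children of $v$. Hence at least two children have

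$$
p\le \frac{K}{K-1}\,p(v)=(1+1/h)\,p(v).
$$

Keep two such children at every node, starting from the root. A retained leaf has $p\le(1+1/h)^h/8<1$, so it is not spoiled. We obtain a subdivided binary tree $\mathcal T'$ with $h+1$ levels and no bad vertex.

*Step 4: disjoint paths.* For each edge $aa'$ of $\mathcal T'$, fix a path of length at most 2 from $\pi(a)$ to $\pi(a')$. For a subtree $S$, let $[S]$ be the union of these paths over the edges of $S$. It is connected and lies within distance 1 of $\pi(S)$. Since no vertex is bad, $[S]$ and $[S']$ are disjoint whenever $S$ and $S'$ are at tree distance at least $\tau$.

Let $B_v$ be the ball of radius $\tau$ in $\mathcal T'$ around a node $v$ of the binary tree. Let $I_{uv}$ be the middle third of the path between adjacent nodes $u$ and $v$. The graphs $[B_v]$ are pairwise disjoint, and so are the graphs $[I_{uv}]$. Among the former, $[I_{uv}]$ meets exactly $[B_u]$ and $[B_v]$.

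In each $[I_{uv}]$, take a shortest path from $[B_u]$ to $[B_v]$. It has at most $2\tau$ edges. At most three of these paths end in $[B_v]$. Join their endpoints to a median vertex in a spanning tree of $[B_v]$, which has at most $6\tau$ edges. The medians are the nodes of a $14\tau$-tree with $h+1$ levels. ∎

*Theorem 1:* Let Assumptions 1–4 hold, and run Algorithm 1 with $\epsilon\le1$.

(a) If $\epsilon\ge2000\log(\Delta/\delta)/\ell_*$, then $R^k(\hat z^k)\le15\epsilon$ for all $k\ge2T$.

(b) If $\epsilon\ge\sqrt{8\delta\log 2N}$, then $\limsup_kR^k(\hat z^k)\le25\epsilon$.

*Proof:* Either hypothesis implies $\epsilon\ge\delta$.

(a) Put $\ell=14\tau\le1582\,\epsilon^{-1}\log M<\ell_*$. If $r^{\rm end}\neq0$, Proposition 2 gives $H_G(\ell)\ge\epsilon/(\delta\ell)$. Then $\delta\ell^2H_G(\ell)\ge\epsilon\ell\ge1$, which contradicts (3). Hence $r^{\rm end}=0$, and (5) applies.

(b) Let $a_n=\|r^{\rm end}\|_\infty$ for epoch $n$. The next epoch starts with $\|r\|\le\sqrt N(a_n+10\epsilon)$. By (6) with $U=V$,

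$$
a_{n+1}\le e^{-\epsilon T/8}\sqrt N\,(a_n+10\epsilon)\le\tfrac12(a_n+10\epsilon).
$$

Thus $\limsup_n a_n\le10\epsilon$, and (5) applies again. ∎

These proofs use convexity of the costs and constraints only through the monotonicity of $F^k$. They therefore also cover monotone network games.

## V. OPTIMALITY OF THE PROPOSED ALGORITHM

We now turn any $\ell$-tree in $G$ into a hard program. Small changes at its leaves will force a large change at its root, even if every user tolerates an error.

**Weights.** Fix an $\ell$-tree with $H$ levels. For a node $v$, let $Q_v$ be the set of users on the path from $v$ up to, but excluding, its parent. For the root $o$, let $Q_o=\{o\}$. Define

$$
\varphi_o=1/\ell,\qquad \varphi_v=\max\{|Q_v|/\ell,\ \tfrac56\varphi_{\mathrm{parent}(v)}\}\in[1/\ell,1].
$$

Call $v$ *tight* if $\varphi_v=|Q_v|/\ell$. The root is tight. If $j$ consecutive nodes of a branch are not tight, then $(5/6)^j>1/\ell$. Hence every branch has at least

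$$
J=\big\lceil H/(1+\lfloor\log_{6/5}\ell\rfloor)\big\rceil\tag{10}
$$

tight nodes. If all nodes are tight, we take $J=H$ instead. Cut every branch at its $J$-th tight node. All leaves are now tight, and every other node has two children.

**Scalar variables.** Let $m_v=2\lceil1/\varphi_v\rceil\le4/\varphi_v$ and $n_v=m_v|Q_v|$. Tight nodes have $n_v\ge2\ell$.

Node $v$ has primal-dual pairs $(\xi_{v,j},\eta_{v,j})$ for $1\le j\le n_v$. They are assigned in order along $Q_v$, starting at $v$, with $m_v$ pairs per user. The first user of $Q_v$ also holds a dual scalar $\mu_v$. The last holds a primal scalar $y_v$, which we also denote by $\xi_{v,n_v+1}$. Set

$$
L_0=\sum_v\varphi_v\Big[\mu_v\Big(\xi_{v,1}-\frac23\sum_{u\text{ child of }v}y_u\Big)+\sum_{j=1}^{n_v}\eta_{v,j}\big(\xi_{v,j+1}-\xi_{v,j}-\theta_{v,j}\big)\Big].
$$

Here $\theta_{v,j}=4/n_v$ if $v$ is a leaf and $j\le n_v/2$, and $\theta_{v,j}=0$ otherwise. We call $\eta_{v,j}$ a *source* when $\theta_{v,j}\ne0$.

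**Vector variables.** Every user holds two primal vectors $\boldsymbol\xi,\mathbf y$ and two dual vectors $\boldsymbol\eta,\boldsymbol\mu$. Each lies in the ball of radius $1/2$ in $\mathbb R^p$. Every scalar is read from a vector of its owner along its own unit direction $\mathbf u$:

$$
\xi_{v,j}=\frac{16\langle \mathbf u,\boldsymbol\xi\rangle}{\sqrt{\varphi_v}},\quad
\eta_{v,j}=\frac{16\langle \mathbf u,\boldsymbol\eta\rangle}{\sqrt{\varphi_v}},\quad
y_v=2\langle \mathbf u,\mathbf y\rangle,\quad
\mu_v=2\langle \mathbf u,\boldsymbol\mu\rangle .
$$

Directions belonging to the same vector are orthonormal. Thus $y_v$ and $\mu_v$ range over $[-1,1]$. Since $m_v\varphi_v\le4$, all choices of the $\xi_{v,j}$ and $\eta_{v,j}$ in $[-4,4]$ are realizable.

For $0<\sigma\le1/8$, let $\mathcal L=\sigma L_0/256$. This is the Lagrangian of a program (1) with zero cost and affine equality constraints. Its map $F$ satisfies Assumption 3.

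In the orthonormal coordinates, each variable occurs in at most three products, with coefficients of absolute value at most $\sigma$. Each block $F_i$ involves at most four users. The linear part of $F$ therefore has Euclidean norm at most $3\sigma$, and norm at most $6\sigma$ for $\|\cdot\|_\infty$. The constant part satisfies

$$
\|F(0)\|_\infty\le\max_{v\text{ leaf}}\frac{\sigma\sqrt{m_v\varphi_v}}{4n_v}\le\frac{\sigma}{4\ell}.\tag{11}
$$

Hence Assumptions 1 and 2 hold, and $\|F\|_\infty\le1$ on $Z$.

*Proposition 3:* Let $\kappa=1/110$. Suppose $z\in Z$ satisfies

$$
\langle F_i(z),z_i-w_i\rangle\le\frac{\sigma\kappa}{256\,\ell}\qquad\text{for all } i \text{ and all } w_i\in Z_i.\tag{12}
$$

Then $y_o\ge0.9$.

*Proof:* Fix a node $v$ and drop its index. Put $\eta_0=\mu$ and $\tilde\xi_j=\xi_j+\sum_{j'\ge j}\theta_{j'}$, so that $\tilde\xi_{n+1}=y$. The sum $\sum_j\theta_j$ equals 2 at a leaf and 0 elsewhere.

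Take $\xi',\eta'\in[-2,2]$. The point with $\tilde\xi_j=\xi'$ and $\eta_j=\eta'$ for $1\le j\le n$, and all other scalars unchanged, is realizable. Use it in (12), sum over $Q_v$, and divide by $\sigma\varphi_v/256$. Since $\varphi_v\ge|Q_v|/\ell$,

$$
\begin{aligned}
\kappa&\ge\sum_{j=1}^n\big[(\eta_{j-1}-\eta_j)(\tilde\xi_j-\xi')-(\tilde\xi_{j+1}-\tilde\xi_j)(\eta_j-\eta')\big]\\
&=(\mu-\eta')(\tilde\xi_1-y)+(y-\xi')(\mu-\eta_n).
\end{aligned}
$$

Choose $\xi',\eta'\in\{-2,2\}$ with suitable signs and use $|\mu|,|y|\le1$. This gives

$$
|\tilde\xi_1-y|+|\mu-\eta_n|\le\kappa.\tag{13}
$$

We now prove $y_v\ge0.9$ by induction from the leaves. Let $S=\frac23\sum_uy_u-\xi_1$, where $u$ ranges over the children of $v$. At a leaf, (13) gives $\xi_1\le-1+\kappa$. At any other node, it gives $\xi_1\le1+\kappa$, while $\frac23\sum_uy_u\ge1.2$ by induction. In both cases $S\ge0.1$.

Replacing only $\mu$ by $-1$ in (12) gives $S(\mu+1)\le\kappa$. Hence $\mu\le-1+10\kappa$, and (13) yields $\eta_n\le-0.9$.

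Let $v'$ be the parent of $v$. Replacing only $y$ by $1$ in (12) gives

$$
\Big(-\eta_n+\frac{2\varphi_{v'}}{3\varphi_v}\,\mu_{v'}\Big)(1-y)\le\kappa,
$$

where the parent term is absent at the root. Since $\varphi_{v'}/\varphi_v\le6/5$, the first factor is at least $0.9-0.8=0.1$. Therefore $y\ge1-10\kappa\ge0.9$. ∎

*Proposition 4:* For every $\ell$-tree in $G$, with $J$ as above,

$$
\mathcal E(G,\delta)\ge c\min\{1/\ell,\ \delta\ell J\}.
$$

*Proof:* Put $D=\ell J$, $\sigma=\min\{1/8,\delta\ell D\}$ and $p=\lceil1/\delta\rceil+D+4\ell+2$. The problem sequence consists of cycles. Each cycle starts from $F=0$, uses its own directions, and has three phases.

1. The linear part of $F$ is raised from zero to its full value in $\lceil1/\delta\rceil$ equal steps, ending at a time $k_0$.
2. The constant part is raised to its full value in $D$ equal steps.
3. The whole map is scaled back to zero in $\lceil1/\delta\rceil$ equal steps.

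By (11) and the preceding norm bounds, Assumptions 1–4 hold.

Join two scalars if their product occurs in $L_0$. Define the *rank* of a scalar as its distance from the sources in this graph. A path from a source to $y_o$ crosses the upper half of a leaf's chain and the full chains of $J-1$ further tight nodes. Hence $y_o$ has rank greater than $D$.

Fix a method. We choose the directions while it runs, always preserving orthonormality. For $0\le j\le D$, the directions of rank $j$ are chosen just after the query at time $k_0+j$. They are taken orthogonal to the corresponding vectors of all queries made so far in the cycle. The remaining directions are chosen after the output at time $k_0+D$, orthogonal to those queries and to that output. The dimension $p$ leaves room for all these choices.

This procedure is consistent. In phase 1, all scalars of every query vanish, so the answer is zero. At time $k_0+j$, all scalars of rank at least $j$ vanish at the query. The answer then involves only directions of rank at most $j$, which have been fixed. Since the method is deterministic, we have defined a fixed problem sequence on which its output $z$ has $y_o=0$ at time $k_0+D$ of every cycle.

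Let $\rho$ be the residual of this output, and let $z'=\mathrm P[z-F(z)]$. The projection inequality gives, for every $w_i\in Z_i$,

$$
\langle F_i(z),z_i-w_i\rangle\le\langle F_i(z),z_i-z_i'\rangle+\langle z_i-z_i',z_i'-w_i\rangle\le3\rho .
$$

By Proposition 3, (12) must fail. Thus $\rho>\sigma\kappa/(768\ell)$ once in every cycle. ∎

We can now state the main result.

*Theorem 2:* Let $\mathcal E$ be the minimax floor of deterministic first-order methods under Assumptions 1–4, and let $0<\delta\le1/2$.

(a) For every finite graph $G$ of maximum degree at most $\Delta$, where $\Delta\ge 2$,

$$
\frac{c}{\ell_*\log(2\ell_*)}\le\mathcal E(G,\delta)\le\frac{C\log(\Delta/\delta)}{\ell_*}.
$$

(b) For every $N\ge1$,

$$
c\min\{1,\sqrt{\delta\log2N}\}\le\max_{|V(G)|=N}\mathcal E(G,\delta)\le C\min\{1,\sqrt{\delta\log2N}\}.
$$

The lower bound in (b) holds on a tree of maximum degree at most three.

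*Proof:* The upper bounds follow from Theorem 1. When the required $\epsilon$ exceeds 1, they follow from $R^k\le2$.

For the lower bound in (a), apply Proposition 4 with $\ell=\ell_*$ and $H=H_G(\ell_*)$. By (3) and (10), $\delta\ell_*J\ge c/(\ell_*\log2\ell_*)$.

For (b), take an $N$-vertex binary tree with $H=\lfloor\log_2(N+1)\rfloor$ complete levels. These levels form an $\ell$-tree for every $\ell$, with $|Q_v|=1$. All nodes are tight, so $J=H$. Now choose $\ell=\lceil(\delta H)^{-1/2}\rceil$. ∎

*Remark 2:* The lower bounds persist for feasible programs whose multiplier bounds are inactive. Each dual vector $\lambda$ of the construction multiplies a block of constraints $g(x)=0$ with $\|g\|\le1$. Replace this block by $g(x)+s=0$, with new local variables $\|s\|\le t\le2$ and cost $t/2$. Enlarge the ball of $\lambda$ to radius 1. The new program is feasible, and a rescaling by absolute constants restores Assumptions 1–4. The added terms reveal no direction.

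Suppose a point has residual $\rho$, below a small absolute constant. Its projected gradient step lies within $\rho$ of it and satisfies the optimality conditions with gradients perturbed by $O(\rho)$. We work at that point.

If $\|\lambda\|>1/2+C\rho$, optimality in $(s,t)$ forces $s=-2\lambda/\|\lambda\|+O(\rho)$. Then $\langle\lambda,g+s\rangle\le-1/2+O(\rho)$, which contradicts optimality in $\lambda$. So $\|\lambda\|\le1/2+O(\rho)$, the multiplier bound is inactive, and $g+s=O(\rho)$. Comparing $(s,t)$ with $(0,0)$ now gives, for all $\|\lambda'\|\le1/2$,

$$
\langle\lambda'-\lambda,g\rangle\le\langle\lambda,s\rangle+t/2+O(\rho)\le O(\rho).
$$

After the multipliers are projected onto the balls of radius $1/2$, the left side of (12) is at most $O(\rho)$. For the output considered in Proposition 4 we also have $y_o=O(\rho)$. Proposition 3 again gives $\rho\ge c\sigma/\ell$.

*Remark 3:* On some networks, communication alone imposes the same limit. Let $G$ be a binary tree with $H\ge3$ levels and all edges subdivided to length exactly $\ell$. Consider a deterministic algorithm with one communication round per step, in which users know their own data and have unlimited computation and message size.

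Use the cycles above with public directions and $D=\ell(H-2)$, and let the sign of $\theta$ be unknown. By Proposition 3 and symmetry, the two signs require $y_o\ge0.9$ and $y_o\le-0.9$, respectively. The sources are more than $D$ hops from the root, so its output at time $k_0+D$ is the same for both signs. The floor is therefore at least $c\min\{1/\ell,\delta\ell H\}$.

## VI. NETWORK CASE STUDY

Let $\mathcal G$ be a family of finite graphs of uniformly bounded degree. Put

$$
H(\ell)=\sup_{G\in\mathcal G}H_G(\ell),\qquad \mathcal E(\delta)=\sup_{G\in\mathcal G}\mathcal E(G,\delta).
$$

*Corollary 1:*

(a) If $H(\ell)=\ell^{\beta+o(1)}$ as $\ell\to\infty$, then $\mathcal E(\delta)=\delta^{1/(2+\beta)+o(1)}$ as $\delta\to0$.

(b) If $H(\ell)=\infty$ for some $\ell$, then $\mathcal E(\delta)$ stays bounded away from zero.

(c) We have $\mathcal E(\delta)=O(\delta^\gamma)$ for some $\gamma>0$ if and only if $H$ is bounded by a polynomial.

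*Proof:* The least value of $\ell_*$ in the family is $\ell_{\mathcal G}=\min\{\ell:\delta\ell^2H(\ell)\ge1\}$. Hence (2) holds for $\mathcal E(\delta)$ with $\ell_{\mathcal G}$ in place of $\ell_*$. This gives (a), (b) and sufficiency in (c).

Conversely, if $\mathcal E(\delta)=O(\delta^\gamma)$, then $\ell_{\mathcal G}\ge\delta^{-\gamma/2}$ for small $\delta$. For large $\ell$, take $\delta=(2\ell)^{-2/\gamma}$. Then $\ell<\ell_{\mathcal G}$, so $H(\ell)<(2\ell)^{2/\gamma}$. Monotonicity of $H$ covers the remaining $\ell$. ∎

**Grids.** Suppose balls of radius $n$ have $O((1+n)^d)$ vertices. An $\ell$-tree with $H$ levels then satisfies $2^{H-1}=O((\ell H)^d)$, so $H(\ell)=O(\log2\ell)$. The floor is $\delta^{1/2+o(1)}$, which is also the exponent for a single user.

**Trees with any smaller exponent.** Fix $\beta>0$, and let $\omega(j)$ be the largest power of two dividing $j$. In complete binary trees of all depths, replace each edge between levels $j$ and $j+1$ by a path of length $\lceil\omega(j)^{1/\beta}\rceil$.

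Let $P$ be the least power of two exceeding $\ell^\beta$. Exactly the paths with $P\mid j$ are longer than $\ell$. They cut the tree into pieces of at most $P$ levels, and a full piece shows that $H(\ell)\ge P$.

Conversely, consider an $\ell$-tree with $H\ge3$ levels. The subtree at one child of its root has $2^{H-2}-1$ nodes of degree three. Adjacent ones cannot be separated by a long path, so they all lie in one piece. Hence $H(\ell)\le P+2$, and

$$
\mathcal E(\delta)=\delta^{1/(2+\beta)+o(1)}.
$$

For $\beta>1$, the path lengths over the first $n$ levels sum to at most $n\big(1+\sum_{i\ge0}2^{i/\beta-i}\big)=O(n)$. The number $N_j$ of vertices at distance $j$ from the root, up to the depth of the tree, is then at least $e^{aj}$ for some $a>0$. These trees have exponential growth and a polynomial floor. Unsubdivided binary trees have the same maximum degree and also grow exponentially, but their floor does not vanish, by Corollary 1(b).

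**The smoothed optimizer on these trees.** For $\beta>1$, the guarantee cannot come from slow motion of the regularized optimizer. Give each vertex one scalar in $[-1,1]$, primal at even depth and dual at odd depth. Let $F(z)=Sz$ with $S$ skew-symmetric, where $S_{uv}=1/(4\sqrt m)$ when $u$ is one of the $m$ children of $v$. The regularized saddle point is zero.

Now define $s_{-1}=0$, $s_0=1$ and $s_{j+1}=s_{j-1}+4\epsilon s_j$, and let $z$ equal $s_j/\sqrt{N_j}$ at depth $j$. For $\epsilon\le a/16$, these values are at most $(1+4\epsilon)^je^{-aj/2}\le e^{-aj/4}$. The vector $Sz+\epsilon z$ vanishes except at the leaves, where it is exponentially small in the depth.

On a deep enough tree, subtracting this vector from $F$ is a single step allowed by Assumption 4. It makes $z$ the new regularized saddle point, so the root coordinate jumps from 0 to 1. The residual guarantee of Theorem 1 holds nonetheless.

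Three questions remain open. The two sides of (2) differ by a product of two logarithms, which we have removed only for the worst network of each size. On general graphs, our lower bound concerns deterministic methods and uses equality constraints in high local dimension, and we do not know whether these restrictions are needed. Finally, Remark 3 does not determine the floor of every network when only communication is limited.
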